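# Multilevel Polarization of Arbitrary Codes and the Limits of Many-User Computation over Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—Polar transforms over a finite group create several levels of partially noiseless channels, and group codes may be unable to use all of them. This study shows that, when a receiver computes the sum or product of the data of many users, arbitrary codes face the same limitation. The main theorem replaces $K$ arbitrary encoders on $G^n$, fed with independent uniform inputs, by one group homomorphism. The loss in rate and in information is $O(nK^{-c}+1)$, where $c>0$ depends only on $|G|$. Three exact limits as $K\to\infty$ follow. First, over a modular arithmetic erasure channel whose input is the sum of the users' signals, the capacity for computing sums modulo $m$ tends to the mass that the asymptotic distribution of multilevel polarization puts on the multiples of $m$. Second, a single-letter limit holds for every discrete memoryless channel on a finite abelian group, for sums modulo the exponent of the group. Third, in the Körner–Marton problem with uniformly random shares over any finite group, the optimal rate per encoder tends to the value of an explicit linear program. For a centerless group and a source of full support, no compression remains in the limit.

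## I. Introduction

Arıkan's transform [1] turns copies of a binary-input channel into channels that are almost noiseless or almost useless. Over a finite group there is one possible limit for each normal subgroup $N$, namely the channel that reveals the coset $xN$ of its input and nothing else [2]–[4]. The limiting proportions of these levels form the *asymptotic distribution*.

Sakai, Iwata, and Fujisaki [5] calculated this distribution for *modular arithmetic erasure channels* (MAECs), which reveal an element of $\mathbb Z/q\mathbb Z$ modulo a random divisor of $q$. They found that it is supported on a chain of divisors. They asked for extensions to general discrete memoryless channels (DMCs) and to other groups, with network problems in view.

The asymptotic distribution is defined through one construction, and it is not obvious that it constrains any other. A single user can collect the information on all levels. The levels begin to matter when the code has to respect the group operation, as in the distributed compression of a sum (Körner and Marton [6]) and in the computation of a sum over a multiple-access channel (Nazer and Gastpar [7]).

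Over a prime field, linear codes meet the cut-set bound in the symmetric versions of these problems. Over $\mathbb Z/4\mathbb Z$, group codes satisfy one constraint for each subgroup and can fall short of that bound [8]–[10]. This leaves open whether the loss belongs to the problem or only to group codes. For two users, Heidari, Shirani, and Pradhan [11] gave examples in which codes that are not groups do better. Achievable rates for certain non-abelian groups appear in [12].

The closest converse known to us is due to Hosseini, Lovett, and Yaroslavtsev [13]. They convert a $K$-player protocol for a function of a sum in $(\mathbb Z/q\mathbb Z)^n$ into a linear sketch with almost the same success probability. Their theorem needs $K=\Omega(n)$ and loses a constant factor in communication. It therefore does not determine Shannon-theoretic rates, for which $n\to\infty$ with $K$ fixed and the leading constant matters.

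### A. Main Contributions

We regard an encoder as a channel on the large group $G^n$. Combining the users' data is then a sequence of minus transforms. Theorem 1 is a polarization theorem for this sequence, with constants independent of $n$. It shows that arbitrary encoders can be replaced by a homomorphism at a cost of $O(K^{-c})$ per symbol. We derive the following limits as $K\to\infty$, with converses valid for all codes.

1. For an MAEC with asymptotic distribution $(\mu_d)_{d\mid q}$, the capacity for computing sums modulo $m$ tends to $\sum_{d:\,m\mid d}\mu_d$ (Theorem 2). Thus the whole distribution found in [5] has an operational definition that does not mention polar codes.
2. For every DMC on a finite abelian group of exponent $m$, the capacity for computing sums modulo $m$ has a single-letter limit (Theorem 3).
3. For every finite group and every source split into uniformly random shares, the Körner–Marton rate has a single-letter limit (Theorem 4). Homomorphic encoders are also optimal in the limit for every bounded distortion measure (Corollary 3).

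The achievability proofs use standard polar and random group codes. The converses are the new part. Their one deep external ingredient is the theorem of Gowers, Green, Manners, and Tao [14] on Marton's conjecture. Its binary case was applied to the polarization of Reed–Muller codes in [15].

### B. Paper Organization

Section II sets out the notation and the two problems. Section III states the polarization theorem. Sections IV and V apply it to channel and source coding, respectively, and Section VI lists what remains open. The longer proofs are in the appendices.

## II. Preliminaries and Problem Presentations

### A. Basic Notations

Logarithms are natural, and all alphabets are finite. The variable $U_A$ is uniform on the set $A$ and independent of all other variables. We write $N\lhd\Gamma$ for a normal subgroup.

A *$q$-bounded product* is a group $\Gamma=G_1\times\cdots\times G_n$ with $|G_i|\le q$ for every $i$. Unless stated otherwise, the positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $q$. They may change from one statement to the next, and they never depend on $n$ or $K$.

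### B. Channels on Groups and the Minus Transform

A channel $W$ on $\Gamma$ is identified with a pair $(X,Y)$ in which $X$ is uniform on $\Gamma$. Put $H(W)=H(X\mid Y)$ and $I(W)=I(X;Y)$. The noiseless channel is denoted by $\mathrm{Id}$.

For independent channels, the *minus transform* $W_1*W_2$ is the pair $(X_1X_2,(Y_1,Y_2))$. It is associative and preserves degradation. On $\mathbb Z/q\mathbb Z$ it is the worse channel of [5] with $\gamma=-1$. We write $W^{*m}$ for its $m$-fold power.

For $N\lhd\Gamma$, define
$$a(W,N)=H(XN\mid Y),\qquad b(W,N)=I(X;Y\mid XN).$$
The first quantity is small when $W$ almost reveals the coset, and the second is small when $W$ reveals little else. Smallness of both is the usual definition of being close to the level $N$.

We use two derived channels:
$$W^{\downarrow N}=(XU_N,\;Y),\qquad W^{\uparrow N}=(X,\;(Y,XN)).$$
By normality, $(W_1*W_2)^{\downarrow N}=W_1^{\downarrow N}*W_2^{\downarrow N}$, and $(W_1*W_2)^{\uparrow N}$ is degraded with respect to $W_1^{\uparrow N}*W_2^{\uparrow N}$.

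**Lemma 1.** *For channels on $\Gamma$ and $N,N'\lhd\Gamma$, the following hold.*

*(a)* $H(W)=\log|N|+a(W,N)-b(W,N)$, $\;H(W^{\downarrow N})=\log|N|+a(W,N)$, *and* $H(W^{\uparrow N})=\log|N|-b(W,N)$.

*(b) If $W$ is replaced by a degraded version, by $V*W$, or by $W*V$, then $H$ and $a$ do not decrease and $b$ does not increase. For $V=\mathrm{Id}$, all three are unchanged.*

*(c)* $a(W,N')\le a(W^{\downarrow N},N')$ *and* $b(W,N')\le b(W,N)+b(W^{\downarrow N},N')$.

*(d)* $a(W,N')\le a(W,N)+a(W^{\uparrow N},N')$ *and* $b(W,N')\le b(W^{\uparrow N},N')$.

*(e)* $b(W,N)\le b(V,N)+H(W*V)-H(W)$.

*(f) The increment $H(W_1*W_2*W_3)-H(W_1*W_2)$ is at most $H(W_2*W_3)-H(W_2)$. It is also at most $H(W_1*\mathrm{Id}*W_3)-H(W_1)$.*

*Proof:* See Appendix A. ∎

### C. Two Computation Problems

**Definition 1 (computation over a channel).** Let $W$ be a DMC on a finite abelian group $G$, and let $m\ge2$. Each of $K$ users holds an independent uniform message $w_k\in(\mathbb Z/m\mathbb Z)^\ell$ and sends $f_k(w_k)\in G^n$, where $f_k$ is an arbitrary map. The receiver observes the output of $W^n$ with input $\sum_kf_k(w_k)$ and estimates $\sum_kw_k$. The *computation capacity* $\mathsf C_K(W,m)$ is the supremum of the limits of $\ell/n$ over sequences of codes with $n\to\infty$ and vanishing error probability.

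**Definition 2 (Körner–Marton problem).** Let $G$ be a finite group, and let $(Z,Y)$ be any pair with $Z\in G$. For $K\ge2$, let $X_1,\dots,X_{K-1}$ be independent, uniform on $G$, and independent of $(Z,Y)$. Define $X_K$ by $X_1X_2\cdots X_K=Z$. Take $n$ independent copies of these variables.

Encoder $k$ sends an arbitrary function $T_k\in\mathcal T_k$ of $X_k^n$. The decoder estimates $Z^n$ from $T=(T_1,\dots,T_K)$ and $Y^n$. The rate of the code is $R=\frac1{nK}\sum_k\log|\mathcal T_k|$. We write $\mathsf R_K$ for the infimum of the rates achievable with vanishing error probability as $n\to\infty$.

The problem solved in [6] is the case $G=\mathbb Z/2\mathbb Z$, $K=2$, with $Y$ constant.

## III. Multilevel Polarization of Arbitrary Codes

Our main result is the following theorem.

**Theorem 1.** *Let $W_1,\dots,W_K$ be arbitrary channels on a $q$-bounded product $\Gamma$. Put $s=\max_kI(W_k)$ and $\epsilon=C(sK^{-c}+1)$. There exist an index $k$ and a subgroup $N\lhd\Gamma$ such that*
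$$a(W_k,N)\le\epsilon,\qquad b(W_1*\cdots*W_K,N)\le\epsilon,\qquad \log[\Gamma:N]\le\frac1K\sum_{j=1}^KI(W_j)+\epsilon .$$

*Proof:* See Appendix D. ∎

In words, the homomorphism $x\mapsto xN$ costs hardly more than the average channel. Once its value at $X_1\cdots X_K$ is known, the $K$ outputs together say little more about that product.

The proof has two ingredients. The first shows that a channel whose entropy changes little in one polarization step is close to a level, with a bound independent of $n$.

**Proposition 1.** *There is a constant $C_0=C_0(q)$ such that every channel $W$ on a $q$-bounded product $\Gamma$ admits $N\lhd\Gamma$ with*
$$a(W,N)+b(W,N)\le C_0\big(H(W*W)-H(W)+1\big).$$

*Proof:* See Appendix B. ∎

For abelian $\Gamma$ this is essentially the entropic form of [14]. The additional work concerns non-abelian factors.

A pigeonhole argument over $W,W^{*2},W^{*4},\dots$ turns Proposition 1 into an error of order $1/\log K$. The second ingredient makes the error polynomial. It improves the subgroup alternately at earlier and at later polarization steps.

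**Lemma 2.** *There is an integer $r=r(q)\ge1$ such that, for every channel $V$ on a $q$-bounded product $\Gamma$ and every integer $j\ge0$, some $N\lhd\Gamma$ satisfies*
$$a(V,N)+b\big(V^{*4^{jr}},N\big)\le2^{-j}I(V)+6C_0 .$$

*Proof:* See Appendix C. ∎

For channel coding we use an additive form of Theorem 1. Given a random variable $S$ in an abelian group and a subgroup $F$, let $S+F$ denote the coset of $S$, and put
$$\beta(F)=\log|F|-H(S\mid S+F).$$
This quantity is nonnegative and nondecreasing in $F$. For any homomorphism $\psi$, the chain rule gives
$$\beta(F)-\beta(F\cap\ker\psi)=\log|\psi F|-H(\psi S\mid S+F).\tag{1}$$

**Corollary 1.** *Let $S_1,\dots,S_K$ be independent random variables in an abelian $q$-bounded product $\Gamma$. Let $S=\sum_kS_k$ and $\epsilon=C(K^{-c}\log|\Gamma|+1)$. There exist $k$ and a subgroup $N$ with $H(S_k+N)\le\epsilon$ and $\beta(N)\le\epsilon$.*

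*Proof:* Apply Theorem 1 to the additive-noise channels $Y_k=X_k-S_k$. ∎

## IV. Asymptotic Distributions as Computation Capacities

### A. Special Case: Modular Arithmetic Erasure Channels

Given a probability vector $\boldsymbol\varepsilon=(\varepsilon_d)_{d\mid q}$, the MAEC $V_{\boldsymbol\varepsilon}$ outputs $(d,\,x\bmod d)$ with probability $\varepsilon_d$. Let $(\mu_d)_{d\mid q}$ be its asymptotic distribution, as calculated by [5, Algorithm 1].

**Theorem 2.** *For every MAEC on $\mathbb Z/q\mathbb Z$, every $m\ge2$, and every $K\ge1$,*
$$\sum_{d:\,m\mid d}\mu_d\;\le\;\mathsf C_K(V_{\boldsymbol\varepsilon},m)\;\le\;\sum_{d:\,m\mid d}\mu_d+CK^{-c},$$
*where $c$ and $C$ depend only on $q$ and $m$. The lower bound is achieved by polar codes.*

*Proof:* See Appendix E. ∎

By Möbius inversion, the limits $\lim_K\mathsf C_K(V_{\boldsymbol\varepsilon},m)$ for the divisors $m>1$ of $q$ determine every $\mu_d$.

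**Example 1.** Take $q=6$ and $(\varepsilon_1,\varepsilon_2,\varepsilon_3,\varepsilon_6)=(0,\frac3{10},\frac35,\frac1{10})$. According to [5], the asymptotic distribution is $(\frac3{10},0,\frac3{10},\frac25)$. The limiting capacities for $m=2,3,6$ are therefore $\frac25,\frac7{10},\frac25$. For $m=6$, the cut-set bound gives only $I(V_{\boldsymbol\varepsilon})/\log6\approx0.584$.

**Remark 1.** Letting the users transmit in turn gives $\mathsf C_K(W,m)\ge I(W)/(K\log m)$. If $m\nmid q$, the sum in Theorem 2 is empty. Hence the error term cannot be $o(1/K)$ in general.

### B. General Case: Discrete Memoryless Channels

If $\Lambda$ is a coset of a subgroup of $G$, we denote that subgroup by $Q_\Lambda$.

**Theorem 3.** *Let $W$ be a DMC on a finite abelian group $G$ of exponent $m\ge2$. Define*
$$\mathsf C^*=\max_{P_\Lambda}\;\min_{d\mid m,\;d>1}\frac{I\big(X;Y\,\big|\,\Lambda,\;X+(m/d)Q_\Lambda\big)}{\log d},$$
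*where $\Lambda$ is a random coset of a random subgroup, $X$ is uniform on $\Lambda$, and $Y$ is the output of $W$ with input $X$. Then*
$$\mathsf C^*\le\mathsf C_K(W,m)\le\mathsf C^*+CK^{-c},$$
*where $c$ and $C$ depend only on the alphabet sizes of $W$.*

*Proof:* See Appendix F. ∎

The terms with $d<m$ are subgroup constraints of the kind derived for group codes in [8], [10]. In the limit they bind all codes.

## V. The Körner–Marton Problem over Finite Groups

### A. Optimality of Homomorphic Encoders

If $N\lhd G^n$ and every encoder sends $X_k^nN$, the decoder obtains $Z^nN$. The rate is $\frac1n\log[G^n:N]$, whatever the number of encoders.

**Corollary 2.** *Consider any code of rate $R$ in Definition 2, and let $\epsilon=C(nK^{-c}+1)$ with constants depending only on $|G|$. There is $N\lhd G^n$ such that*
$$\log[G^n:N]\le nR+\epsilon,\qquad I(Z^n;T\mid Z^nN,Y^n)\le\epsilon .$$

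*Proof:* We omit the superscripts $n$. Apply Theorem 1 to the first $K-1$ encoders. Their average mutual information is at most $nR+n\log|G|/K$, which gives the first bound.

Put $Z'=X_1\cdots X_{K-1}$ and $T'=(T_1,\dots,T_{K-1})$. Since $X_K$ is independent of $(Z,Y)$ and $Z=Z'X_K$,
$$I(Z;T\mid ZN,Y)\le I(Z;T'\mid ZN,Y,X_K)=I(Z';T'\mid Z'N,Y,X_K).$$
Given $Z'$, the variable $T'$ is independent of $(Y,X_K)$. The right-hand side is therefore at most $I(Z';T'\mid Z'N)\le\epsilon$. ∎

**Corollary 3.** *Suppose that a code of rate $R$ attains expected average distortion $D$ for a per-letter distortion measure with values in $[0,1]$. Let $\theta=\sqrt{\epsilon/n}$, with $\epsilon$ as in Corollary 2. Then a common homomorphic encoder of rate at most $R+\theta^2+\theta\log|G|$ attains distortion at most $D+\sqrt\theta$.*

*Proof:* We pin coordinates, as in [16]. Start with $J=\varnothing$ and the subgroup $N$ of Corollary 2. While some $i$ satisfies $I(Z_i;T\mid Z^nN,Y^n,Z_J)>\theta$, add $i$ to $J$. By the chain rule, this stops with $|J|\le\epsilon/\theta=n\theta$.

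Let $N'$ consist of the elements of $N$ that are trivial on $J$. The new decoder samples $T$ from its conditional law given $(Z^nN',Y^n)$ and runs the old decoder. By Pinsker's inequality, the expected distortion of each letter grows by at most $\sqrt\theta$. ∎

### B. Formal Statement of the Limiting Rate

For $Q\lhd G$, put $h(Q)=H(Z\mid ZQ,Y)$. Let
$$\mathcal L=\{M\lhd G:\;M\le[G,G],\;h(M)=0\},$$
and let $A_M$ be the center of $G/M$. If $G$ is abelian or $(Z,Y)$ has full support, then $\mathcal L$ contains only the trivial subgroup.

A *selection* $\mathbf Q$ chooses a subgroup $Q_M/M$ of $A_M$ for each $M\in\mathcal L$. For a divisor $m>1$ of $|G|$, define
$$\kappa(m,\mathbf Q)=\#\{j\in\mathbb Z/m\mathbb Z:\;x^j\in Q_M/M\text{ for all }M\in\mathcal L\text{ and all }x\in A_M\text{ with }x^m=1\}.$$

**Theorem 4.** *Let $G$ be any finite group and $(Z,Y)$ any source as in Definition 2. Define*
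$$\mathsf R^*=\log|G|-\max\Big\{\sum_{M\in\mathcal L}\lambda_M\log|M|+\sum_m\alpha_m\log m\Big\},$$
*where the maximum is over probability vectors $(\lambda_M)$ and numbers $\alpha_m\ge0$ such that every selection $\mathbf Q$ satisfies*
$$\sum_m\alpha_m\log\kappa(m,\mathbf Q)\le\sum_{M\in\mathcal L}\lambda_M\big(\log[Q_M:M]-h(Q_M)\big).\tag{2}$$
*Then, for every $K\ge2$,*
$$\mathsf R^*-CK^{-c}\le\mathsf R_K\le\mathsf R^* .$$
*Here $c$ depends only on $|G|$, and $C$ depends on $G$ and the law of $(Z,Y)$.*

*Proof:* See Appendix G. ∎

**Example 2.** Let $G=\mathbb Z/p^r\mathbb Z$ with $p$ prime. If $Q$ has order $p^j$, then $\kappa(p^t,Q)=p^{\min\{t,j\}}$. Since $\min\{t,j\}/t\ge j/r$, it is optimal to use only $\alpha_{p^r}$. Hence
$$\lim_{K\to\infty}\mathsf R_K=\max_{1\le j\le r}\frac rj\,H\big(Z\,\big|\,Z\bmod p^{r-j},\,Y\big).$$
This is the group-code rate of Krithivasan and Pradhan [9].

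**Example 3.** Let $G$ have trivial center, for instance $G=S_3$, and let $(Z,Y)$ have full support. Then $\mathsf R_K\to\log|G|$, however small $H(Z\mid Y)$ is. By contrast, $\mathsf R_K=H(Z\mid Y)$ for every $K$ when $G$ has prime order.

## VI. Concluding Remarks

With many users, the subgroup constraints behind multilevel polarization apply to every code that computes the group operation in the two settings considered here. For MAECs, the resulting capacities carry exactly the same information as the asymptotic distribution of [5].

The rates for a fixed $K$ are determined only up to $O(K^{-c})$. The exponent $c$ given by our proof is small, and its best value is unknown. For a general DMC, we have not determined the limit of $\mathsf C_K(W,m)$ when $m$ is a proper divisor of the exponent of $G$. Nor do our results calculate the asymptotic distribution of Arıkan's transform for a general DMC.

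## Appendix A: Proof of Lemma 1

Part (a) is the chain rule.

In (b), the statement on degradation is data processing. The posteriors of $\mathrm{Id}*W$ and $W*\mathrm{Id}$ are translates of those of $W$, so $H$ and $a$ are unchanged. By (a), so is $b$. The general case follows because $V$ is degraded with respect to $\mathrm{Id}$.

The first inequality of (c) follows by conditioning on $U_N$. By (a), it can be rewritten as
$$b(W,N')+H(W)\le b(W^{\downarrow N},N')+H(W^{\downarrow N}),$$
which is the second inequality. Part (d) follows from the chain rule and (b).

For (e), parts (a) and (b) give $b(W,N)+H(W)\le b(W*V,N)+H(W*V)$ and $b(W*V,N)\le b(V,N)$.

For (f), write $Y=(Y_1,Y_2,Y_3)$. The increment equals $I(X_3;X_1X_2X_3\mid Y)$. The three inputs are independent given $Y$, so further conditioning on $X_1$ or on $X_2$ cannot decrease it. These two choices give the two bounds. The first is the Kaimanovich–Vershik inequality [17]. ∎

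## Appendix B: Proof of Proposition 1

We use the following result.

**Theorem 5 ([14, Theorem 1.1]).** *Let $D$ be a finite nonempty subset of an abelian group annihilated by an integer $m\ge2$, and suppose that $|D+D|\le L|D|$. Then $D$ is covered by at most $(2L)^{O(m^3)}$ cosets of a subgroup of size at most $|D|$. The implied constant is absolute.*

We also need a low-entropy polarization inequality, of the kind proved for prime alphabets in [18].

**Lemma 3.** *There is $\eta=\eta(q)>0$ with the following property. Let $X$ take values in a group of order at most $q$, with $\Pr\{X\ne1\}\le\eta$. If $(X',Y')$ is an independent copy of $(X,Y)$, then $H(XX'\mid Y,Y')\ge\frac32H(X\mid Y)$.*

*Proof:* Put $e_y=\Pr\{X\ne1\mid Y=y\}$ and $h_y=H(X\mid Y=y)$. Define $\zeta$ by $\log(1/\zeta)=16(1+\log q)$, and let $\eta=\zeta/8$.

Condition on $(Y,Y')=(y,y')$ with $e_y,e_{y'}\le\zeta$. Then $\Pr\{XX'\ne1\}\le e_y+e_{y'}$ and
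$$\Pr\{X\ne1\mid XX'=1\}\le4e_ye_{y'}\le(e_y+e_{y'})^2.$$
The binary entropy of $t$ is at most $2\sqrt t$, and $h_y\ge e_y\log(1/\zeta)$. Fano's inequality therefore gives
$$H(X\mid XX',y,y')\le(2+2\log q)(e_y+e_{y'})\le(h_y+h_{y'})/8 .$$

For all other pairs, use $H(X\mid XX',y,y')\le\min\{h_y,h_{y'}\}$. Since $\Pr\{e_Y>\zeta\}\le1/8$, these pairs contribute at most $H(X\mid Y)/4$. Thus $H(X\mid XX',Y,Y')\le H(X\mid Y)/2$, and the chain rule gives the lemma. ∎

Now put $\Delta=H(W*W)-H(W)$ and $\xi=4\Delta+1$. We write $u\lesssim v$ for $u\le e^{O(\xi)}v$.

### A. A Distribution Close to All of Its Translates

If $T$ is independent of the pair $(S,S')$, then
$$H(S^{-1}S')+H(T)\le H(S^{-1}T)+H(S'^{-1}T).\tag{3}$$
Indeed, the pair $(S^{-1}T,S'^{-1}T)$ determines $S^{-1}S'$, and it has conditional entropy $H(T)$ given $(S,S')$.

Define the Ruzsa distance, evaluated on independent copies, by
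$$\mathrm d(S,T)=H(S^{-1}T)-\tfrac12H(S)-\tfrac12H(T).$$
It is symmetric and satisfies $\mathrm d(gS,gT)=\mathrm d(S,T)$. By (3), it obeys the triangle inequality.

Let $X_y$ have the posterior law of $X$ given $Y=y$. Let $y,y'$ be independent outputs, and let $g$ be independent and uniform on $\Gamma$. By Lemma 1(b) and (f),
$$\mathbb E\,\mathrm d(X_{y'}^{-1},gX_y)=H(W*\mathrm{Id}*W)-H(W)\le H(W^{*3})-H(W)\le2\Delta .$$
Fix $y'$ so that $T=X_{y'}^{-1}$ satisfies
$$\mathbb E\,\mathrm d(T,gX_y)\le2\Delta.\tag{4}$$
The same bound holds for every left translate of $T$. Hence $\mathrm d(T,g_0T)\le\xi$ for every $g_0\in\Gamma$.

### B. Passing to a Set

This step adapts an argument of Green, Manners, and Tao [19]. Let $T'$ be an independent copy of $T$, let $h=H(T)$, and let $\nu$ be the law of $T^{-1}T'$. Define
$$A=\{t\in\Gamma:\;D_{\mathrm{KL}}(t^{-1}T'\,\|\,\nu)\le2\xi\}.$$
The mean of this divergence over $t\sim T$ is $H(T^{-1}T')-h\le\xi$. So $\theta=\Pr\{T\in A\}\ge\frac12$. Moreover, every $A$-valued $S$ independent of $T'$ satisfies
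$$H(S^{-1}T')-h=I(S;S^{-1}T')\le2\xi.\tag{5}$$

Let $h_0$ be the entropy of $T$ given $T\notin A$. Conditioning on whether $T\in A$ gives
$$h\le\log2+\theta\log|A|+(1-\theta)h_0,\qquad h+\xi\ge H(T^{-1}T')\ge\theta h+(1-\theta)h_0 .$$
It follows that $\log|A|\ge h-4\xi$. Together with (5), this yields
$$\mathrm d(U_A,T)\le4\xi.\tag{6}$$

Fix $g\in\Gamma$. Choose a pair $(S,S')$ in $A\times A$, independent of $(T,T')$, such that $S^{-1}gS'$ is uniform on $A^{-1}gA$. Two applications of (3) give
$$\log|A^{-1}gA|\le H(S^{-1}T')+H(S'^{-1}T)+H(T'^{-1}gT)-2h\le h+5\xi .$$
With $\rho=e^{9\xi}$, we obtain
$$|A^{-1}gA|\le\rho|A|\qquad\text{for all }g\in\Gamma.\tag{7}$$

### C. A Conjugation-Invariant Set of Small Growth

We average the symmetry-set construction of Tao [20] over conjugates. Put
$$f(x)=\mathbb E_g\frac{|gA\cap xgA|}{|A|},\qquad B=\Big\{x:\;f(x)\ge\frac1{2\rho}\Big\}.$$
The set $B$ contains $1$ and is invariant under inversion and conjugation. We have $f\le1$ and $\sum_xf(x)=|A|$.

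For $u,v\in gA$ and $u',v'\in g'A$, the equation $uv^{-1}=u'v'^{-1}$ is equivalent to $u'^{-1}u=v'^{-1}v$. By (7) and the Cauchy–Schwarz inequality, it has at least $|A|^3/\rho$ solutions. Therefore $\sum_xf(x)^2\ge|A|/\rho$. The points outside $B$ contribute at most $|A|/(2\rho)$, so $|B|\ge|A|/(2\rho)$.

We claim that, for every $m\ge1$,
$$|B^mA|\le\rho(2\rho^2)^m|A|.\tag{8}$$
Fix $t_0\in A$. For each $w\in B^mA$, fix one representation $w=x_1\cdots x_mt$ with $x_j\in B$ and $t\in A$. Draw $g_1,\dots,g_m$ independently and uniformly.

The expected number of tuples $(u_j,v_j)_{j\le m}$ with $u_j,v_j\in g_jA$ and $u_jv_j^{-1}=x_j$ is at least $(|A|/2\rho)^m$. Map $w$ and such a tuple to
$$(t_0^{-1}u_1,\;v_1^{-1}u_2,\;\dots,\;v_{m-1}^{-1}u_m,\;v_m^{-1}t).$$
This map is injective: the product of the entries determines $w$, and then $u_1,v_1,u_2,\dots$ are determined in turn. By (7), its image has at most $(\rho|A|)^{m+1}$ points. This proves (8).

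In particular, $|B^m|\le|B^mA|\lesssim|A|\lesssim|B|$ whenever $m=O(1)$.

We shall also use the following count. If $P$ is a subgroup and $D,D'$ are sets, then each coset $Px$ with $x\in D'$ contains $(D\cap P)x$. Hence
$$|PD'|\,|D\cap P|\le|DD'|\,|P|.\tag{9}$$

### D. Absorbing the Commutators

For $x\in G_i$, let $[x,G_i]$ be the subgroup generated by the elements $x^{-1}g^{-1}xg$. It is normal in $G_i$, and each of its elements is a product of $q$ such generators. Since $B$ is invariant under inversion and conjugation,
$$\prod_i[x_i,G_i]\subseteq B^{2q}\qquad\text{for every }x\in B.\tag{10}$$

Let $S$ and $S'$ be independent and uniform on $B$, and put $\delta=\eta/q$ with $\eta$ from Lemma 3. Call $Q\lhd G_i$ *popular* if $\Pr\{[S_i,G_i]=Q\}\ge\delta$. Let $M_i$ be the product of the popular subgroups of $G_i$, and let $M=\prod_iM_i$.

For $P\lhd\Gamma$ and $Q\lhd G_i$, define
$$\gamma(P)=\log|P|-H(S\mid SP)=H(SU_P)-H(S),$$
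$$\gamma_i(Q)=\log|Q|-H(S_i\mid S_iQ,S_{<i},SM)=I(U_Q;S_iU_Q\mid S_{<i},SM).$$
If $P=\prod_iP_i\le M$, the chain rule gives $\gamma(P)\ge\sum_i\gamma_i(P_i)$, with equality for $P=M$. In addition,
$$\gamma_i(QQ')-\gamma_i(Q)=I(U_{Q'};S_iU_QU_{Q'}\mid S_{<i},SM)\le\gamma_i(Q'),$$
where the inequality follows by conditioning on $U_Q$ and using the normality of $Q'$.

Now take the random subgroup $P$ with $P_i=[S'_i,G_i]\cap M_i$. By (10), each of its values satisfies $\gamma(P)\le\log(|B^{2q+1}|/|B|)=O(\xi)$. Therefore
$$\delta\,\gamma(M)\le\delta\sum_i\sum_{Q\text{ popular}}\gamma_i(Q)\le\mathbb E\sum_i\gamma_i(P_i)\le\mathbb E\,\gamma(P)=O(\xi).$$
Thus some coset of $M$ contains $\gtrsim|M|$ points of $B$, and so $|B^2\cap M|\gtrsim|M|$. By (8) and (9),
$$|MB^4A|\lesssim|A|.\tag{11}$$

### E. Reduction to the Center

Let $\Theta_i/M_i$ be the center of $G_i/M_i$, and put $\Theta=\prod_i\Theta_i$. If $S_i\notin\Theta_i$, then $[S_i,G_i]$ is not popular. There are at most $q$ subgroups of the form $[x,G_i]$, so $\Pr\{S_i\notin\Theta_i\}\le q\delta=\eta$.

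Let bars denote images in $\Gamma/\Theta$. We apply Lemma 3 coordinate by coordinate, in the manner of Gilmer [21]:
$$H(\bar S\bar S')\ge\sum_iH(\bar S_i\bar S'_i\mid\bar S_{<i},\bar S'_{<i})\ge\tfrac32H(\bar S).$$
On the other hand, $H(SS')\ge H(\bar S\bar S')+H(S\mid\bar S)$. Consequently,
$$\tfrac12H(\bar S)\le H(SS')-H(S)\le\log(|B^2|/|B|)=O(\xi).$$
Some coset of $\Theta$ therefore contains $\gtrsim|B|$ points of $B$, and $|B^2\cap\Theta|\gtrsim|A|$.

### F. Construction of the Normal Subgroup

Let $D$ be the image of $B^2\cap\Theta$ in $\Theta/M$. This group is abelian and is annihilated by $q!$. We have $|D||M|\gtrsim|A|$, while (11) gives $|D^2||M|\lesssim|A|$.

By Theorem 5, the set $D$ is covered by $\lesssim1$ cosets of a subgroup $N/M$ of size at most $|D|$. Since $N/M$ is central in $\Gamma/M$, we have $N\lhd\Gamma$. The covering gives $|N|\gtrsim|A|$.

One of the cosets contains $\gtrsim|N/M|$ points of $D$, so $|MB^4\cap N|\gtrsim|N|$. By (9) and (11), $|NA|\lesssim|A|$. Hence $\mathrm d(U_N,U_A)=O(\xi)$.

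Combining this with (4) and (6) gives $\mathbb E\,\mathrm d(U_N,gX_y)=O(\xi)$. By Lemma 1(a), the left-hand side equals
$$a(W,N)+\tfrac12\log|N|-\tfrac12H(W)=\tfrac12\big(a(W,N)+b(W,N)\big).$$
Proposition 1 follows. ∎

## Appendix C: Proof of Lemma 2

Let $r=\lceil8C_0\rceil$ and $V_t=V^{*2^t}$. For $l\le u$, define
$$\Phi(l,u)=\min_{N\lhd\Gamma}\big\{a(V_l,N)+b(V_u,N)\big\}.$$
Taking $N=\Gamma$ shows that $\Phi(jr,jr)\le I(V)$. It therefore suffices to prove
$$\Phi(l-r,u+r)\le\tfrac12\Phi(l,u)+3C_0\qquad(r\le l\le u)\tag{12}$$
and to iterate it $j$ times. Let $N$ attain $\Phi(l,u)$, and write $a_0=a(V_l,N)$ and $b_0=b(V_u,N)$.

*Earlier steps.* By Lemma 1(a),
$$H(V_t^{\downarrow N}*V_t^{\downarrow N})-H(V_t^{\downarrow N})=a(V_{t+1},N)-a(V_t,N).$$
These differences telescope, so one of them with $l-r\le t<l$ is at most $a_0/r$. Proposition 1 gives $N'$ with
$$a(V_t^{\downarrow N},N')+b(V_t^{\downarrow N},N')\le\eta_1:=a_0/8+C_0 .$$
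The channel $V_u^{\downarrow N}$ is a power of $V_t^{\downarrow N}$. Lemma 1(b) and (c) therefore give
$$a(V_{l-r},N')\le\eta_1,\qquad b(V_u,N')\le b_0+\eta_1 .$$

*Later steps.* Put $\hat V_t=V_t^{\uparrow N'}$. The channel $\hat V_{t+1}$ is degraded with respect to $\hat V_t*\hat V_t$. Hence $a(\hat V_t,\cdot)$ is nondecreasing in $t$, and
$$H(\hat V_t*\hat V_t)-H(\hat V_t)\le b(V_t,N')-b(V_{t+1},N').$$
For some $t$ with $u\le t<u+r$, the right-hand side is at most $(b_0+\eta_1)/r$. Proposition 1 gives $N''$ with
$$a(\hat V_t,N'')+b(\hat V_t,N'')\le\eta_2:=(b_0+\eta_1)/8+C_0 .$$
By Lemma 1(b) and (d),
$$a(V_{l-r},N'')\le\eta_1+a(\hat V_t,N''),\qquad b(V_{u+r},N'')\le b(\hat V_t,N'').$$
Thus $\Phi(l-r,u+r)\le\eta_1+\eta_2\le\frac12(a_0+b_0)+3C_0$, which is (12). ∎

## Appendix D: Proof of Theorem 1

If $K<100$ or $s=0$, take $N=\Gamma$ and $C$ sufficiently large. Assume otherwise. The channels may all be different, so we first select one of them to which Lemma 2 can be applied.

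Put $\tilde W_k=\mathrm{Id}*W_k$. Define $P_1=\tilde W_1$, $P_2=\tilde W_2$, and $P_k=P_{k-2}*\tilde W_k$ for $k\ge3$. Up to a leading factor $\mathrm{Id}$, the channel $P_k$ is obtained from $W_1*\cdots*W_k$ by making every second factor noiseless. By Lemma 1(b),
$$b(W_1*\cdots*W_K,N)\le b(P_k,N)\qquad\text{for all }k\text{ and }N.\tag{13}$$

The increments $\iota_k=H(P_k)-H(P_{k-2})$ are nonnegative, and their sum is at most $I(W_1)+I(W_2)\le2s$. So all but at most $2\sqrt K+2$ indices satisfy $k\ge3$ and $\iota_k\le s/\sqrt K$. Among these, choose $k$ with the smallest $I(W_k)$. Then
$$I(W_k)\le\frac1K\sum_jI(W_j)+\frac{3s}{\sqrt K}.\tag{14}$$

Write $P=P_{k-2}$ and $V=\tilde W_k$. The second bound of Lemma 1(f), applied to the channels $P$, $V^{*i}*\mathrm{Id}$, and $W_k$, gives
$$H(P*V^{*(i+1)})-H(P*V^{*i})\le\iota_k .$$
Summing over $0\le i<m$ and using Lemma 1(e), we obtain
$$b(P,N)\le b(V^{*m},N)+m\iota_k.\tag{15}$$

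Let $j$ be the largest integer with $m=4^{jr}\le K^{1/4}$, so that $2^{-j}\le2K^{-1/(8r)}$. Take $N$ from Lemma 2. By (13) and (15),
$$a(W_k,N)+b(W_1*\cdots*W_K,N)\le2sK^{-1/(8r)}+6C_0+sK^{-1/4}.$$
This proves the first two assertions. The third follows from (14) and
$$\log[\Gamma:N]=I(X_kN;Y_k)+a(W_k,N)\le I(W_k)+a(W_k,N).$$
∎

## Appendix E: Proof of Theorem 2

### A. Achievability

For a prime power $t$, put $\tau_t=\sum_{d:\,t\mid d}\varepsilon_d$. Under the gcd and lcm recursions of [5, Corollary 1], this number becomes $\tau_t^2$ or $2\tau_t-\tau_t^2$. Its mean is conserved, so $\tau_t=\sum_{d:\,t\mid d}\mu_d$.

The distribution $\mu$ is supported on a divisibility chain [5, Corollary 4], on which the events $\{t\mid d\}$ are nested. Thus
$$\sum_{d:\,m\mid d}\mu_d=\tau:=\min_t\tau_t,\tag{16}$$
where $t$ runs over the maximal prime powers dividing $m$.

If $\tau>0$, then $m\mid q$. All users employ the same polar code over $\mathbb Z/m\mathbb Z$, with zero frozen symbols and an information set designed for the binary erasure channel of capacity $\tau$. They lift their codewords to $\mathbb Z/q\mathbb Z$ arbitrarily.

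Modulo each $t$, the channel input is the codeword of the sum of the messages. Each of its symbols is revealed independently with probability $\tau_t\ge\tau$. Successive cancellation with erasures uses only additions and subtractions, so by [1] it succeeds at every rate below $\tau$. The Chinese remainder theorem then recovers the sum modulo $m$.

### B. Extracting a Subgroup from a Code

This step applies to any channel in Definition 1. Consider a sequence of codes with vanishing error probability, and put $A=(\mathbb Z/m\mathbb Z)^\ell$. In $\Gamma=A\times G^n$, let
$$S_k=(w_k,f_k(w_k)),\qquad S=\sum_kS_k=(w,x).$$
Fano's inequality gives $\ell=O(n)$ and $H(w\mid Y^n)=o(n)$.

Let $\pi:\Gamma\to A$ be the projection. Corollary 1 gives a subgroup $N$ with
$$\log[A:\pi N]\le\epsilon,\qquad\beta(N)\le\epsilon,\qquad\epsilon=O(nK^{-c}+1).\tag{17}$$
The first inequality holds because $S_k+N$ determines the uniformly distributed coset $w_k+\pi N$.

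### C. Converse

Let $t$ be a maximal prime power dividing $m$, and let $p$ be its prime. Put $N_1=(m/p)N$. The group $\pi N_1$ has index at most $e^\epsilon$ in $(m/p)A\cong(\mathbb Z/p\mathbb Z)^\ell$.

Fix the divisors $d_1,\dots,d_n$ drawn by the channel, and let $E=\prod_id_iG$. The receiver sees $x+E$. Put $F=N_1\cap(A\times E)$. The coset $S+F$ determines $x+E$, so (1) and (17) give
$$\log|\pi F|\le\epsilon+H(w\mid S+F)\le\epsilon+H(w\mid x+E).$$

The elementary abelian $p$-group $\pi N_1/\pi F$ is a quotient of $N_1/F$, which embeds in $\bigoplus_i(m/p)(\mathbb Z/d_i\mathbb Z)$. The $i$th summand is cyclic, and its order is divisible by $p$ exactly when $t\mid d_i$. So $\pi N_1/\pi F$ has dimension at most $\#\{i:t\mid d_i\}$. It follows that
$$\ell\log p-2\epsilon-H(w\mid x+E)\le\#\{i:t\mid d_i\}\log p .$$
Averaging over the divisors yields $\ell/n\le\tau_t+O(K^{-c})+o(1)$. Together with (16), this proves the upper bound. ∎

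## Appendix F: Proof of Theorem 3

### A. Achievability

We use a random coset ensemble, as in [8], [10]. Choose cosets $\Lambda_1,\dots,\Lambda_n$ whose empirical law tends to $P_\Lambda$. Independently for each $i$, draw a uniform homomorphism $\varphi_i:(\mathbb Z/m\mathbb Z)^\ell\to Q_{\Lambda_i}$ and a uniform offset $o_i\in\Lambda_i$.

Every user applies $\varphi=(\varphi_i)$, and the first user adds the offsets. The channel input is then $x(w)=\varphi(w)+o$, where $w=\sum_kw_k$.

At most $d^\ell$ messages $w'$ differ from $w$ by an element of order $d$. Given $x(w)$, the symbols $x_i(w')$ of such a message are independent and uniform on $x_i(w)+(m/d)Q_{\Lambda_i}$. Joint typicality decoding therefore succeeds if
$$\frac\ell n\log d<I\big(X;Y\,\big|\,\Lambda,X+(m/d)Q_\Lambda\big)$$
holds with a fixed margin for every divisor $d>1$ of $m$.

### B. Converse

Take $N$ as in (17). By the Smith normal form, $\pi N$ contains a free $\mathbb Z/m\mathbb Z$-module of rank $\ell'\ge\ell-\epsilon/\log2$. Since $m\Gamma=0$, lifting a basis gives a free submodule $F_0\le N$ of rank $\ell'$ on which $\pi$ is injective.

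Let $\pi_i$ be the projection onto the $i$th copy of $G$, and put $\theta=K^{-c/2}$. Start with $F=F_0$. While some $i$ satisfies
$$\log|\pi_iF|-H(x_i\mid S+F)>\theta,$$
replace $F$ by $F\cap\ker\pi_i$. By (1), this stops after at most $\epsilon/\theta$ steps.

For the final $F$, put $Q_i=\pi_iF$ and $\Lambda_i=x_i+Q_i$. Then
$$\log[F_0:F]\le(\epsilon/\theta)\log|G|,\qquad\log|Q_i|-H(x_i\mid\Lambda_i)\le\theta.\tag{18}$$

For $d\mid m$, let $F_d=(m/d)F$, so that $|F_d|\ge d^{\ell'}/[F_0:F]$. Within a coset of $F_d$, the value of $w$ determines $S$. Hence
$$\begin{aligned}
\log|F_d|-\epsilon&\le H(S\mid S+F_d)\\
&\le H(w\mid Y^n)+I(S;Y^n\mid S+F_d)\\
&\le o(n)+\sum_iI\big(x_i;Y_i\,\big|\,x_i+(m/d)Q_i\big).
\end{aligned}$$
The last step holds because the channel is memoryless and $S+F_d$ determines $x_i+(m/d)Q_i$.

By (18) and Pinsker's inequality, making $x_i$ uniform on $\Lambda_i$ changes its law by at most $\sqrt\theta$ in total variation. By the continuity of entropy, each term of the sum then changes by $O(\theta^{1/4})$.

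Let $P_\Lambda$ be the average of the laws of the $\Lambda_i$; it does not depend on $d$. We obtain, for every divisor $d>1$ of $m$,
$$\frac\ell n\log d\le I\big(X;Y\,\big|\,\Lambda,X+(m/d)Q_\Lambda\big)+O(K^{-c/8})+o(1).$$
Renaming $c$ gives the upper bound. ∎

## Appendix G: Proof of Theorem 4

### A. Achievability

Fix a feasible point of (2) and $0<\eta<1$. Assign subgroups $M_i\in\mathcal L$ to the coordinates with limiting frequencies $\lambda_M$. Let
$$A=\bigoplus_m(\mathbb Z/m\mathbb Z)^{\lfloor(1-\eta)n\alpha_m\rfloor}.$$
Draw independent uniform homomorphisms $\varphi_i:A\to A_{M_i}$, and put $\varphi=(\varphi_i)$. The group $\varphi(A)$ is central in $\prod_iG/M_i$, so its preimage $N$ in $G^n$ is normal.

Each encoder sends its coset of $N$. Let $\bar Z=(Z_iM_i)_i$. The decoder knows the coset $\bar Z\varphi(A)$. It looks in this coset for the unique element that is jointly typical with $Y^n$ on each class of coordinates.

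Each $u\in A$ defines a selection by $Q_M/M=\{f(u):f\in\operatorname{Hom}(A,A_M)\}$, and $\varphi(u)$ is uniform on $\prod_iQ_{M_i}/M_i$. Denote the left- and right-hand sides of (2) by $L_{\mathbf Q}$ and $R_{\mathbf Q}$.

If $u$ defines $\mathbf Q$, then each of its coordinates in a summand $\mathbb Z/m\mathbb Z$ is among the values counted by $\kappa(m,\mathbf Q)$. Thus at most $e^{(1-\eta)nL_{\mathbf Q}}$ elements define $\mathbf Q$. If a nonzero element does, then $0<L_{\mathbf Q}\le R_{\mathbf Q}$.

A coset of $\prod_iQ_{M_i}/M_i$ contains at most $\exp(\sum_ih(Q_{M_i})+o(n))$ elements jointly typical with $Y^n$. Hence $\bar Z\varphi(u)$ is typical with probability at most $e^{-nR_{\mathbf Q}+o(n)}$.

By the union bound, with probability tending to one, $\bar Z$ is typical and no $\bar Z\varphi(u)$ with $u\ne0$ is. On this event $\varphi$ is injective and the decoder finds $\bar Z$. It then recovers each $Z_i$, because $h(M_i)=0$. Fixing a good $\varphi$ and letting $\eta\to0$ proves $\mathsf R_K\le\mathsf R^*$.

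### B. Converse

Consider codes of rate $R$ with vanishing error probability. Corollary 2 and Fano's inequality give $N\lhd G^n$ with
$$\log[G^n:N]\le nR+\delta,\qquad H(Z^n\mid Z^nN,Y^n)\le\delta,$$
where $\delta=O(nK^{-c})+o(n)$. The second inequality is inherited by every smaller normal subgroup. From here on, implied constants may depend on the source.

Let $N_i$ be the $i$th projection of $N$, and put $M_i=[N_i,G]$. Taking commutators with elements supported on one coordinate shows that $\mathbf M=\prod_iM_i$ is contained in $N$. Therefore $\sum_ih(M_i)\le\delta$, and only $O(\delta)$ coordinates have $M_i\notin\mathcal L$.

Replace $N$ by its subgroup of elements that are trivial on those coordinates, and redefine $N_i$, $M_i$, and $\mathbf M$ accordingly. Now $M_i\in\mathcal L$ for every $i$, and $\log[G^n:N]\le nR+O(\delta)$.

Let $\lambda_M$ be the fraction of coordinates with $M_i=M$. Since $N/\mathbf M\le\prod_iA_{M_i}$, we can write
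$$N/\mathbf M\cong\bigoplus_m(\mathbb Z/m\mathbb Z)^{n\alpha_m}.$$
The objective function of the linear program at $(\lambda,\alpha)$ equals $\frac1n\log|N|$.

Given a selection $\mathbf Q$, put $P=\prod_iQ_{M_i}$. At least $\kappa(m,\mathbf Q)$ elements of each cyclic summand of order $m$ lie in $P/\mathbf M$. Hence
$$\log[N\cap P:\mathbf M]\ge n\sum_m\alpha_m\log\kappa(m,\mathbf Q).$$
On the other hand,
$$\sum_ih(Q_{M_i})=H(Z^n\mid Z^nP,Y^n)\le\log[P:N\cap P]+\delta .$$
Together these show that (2) holds with $\delta/n$ added to its right-hand side.

Replace each $\alpha_m$ by $\max\{0,\,\alpha_m-\delta/(n\log2)\}$. The left-hand side of each constraint then either decreases by at least $\delta/n$ or becomes zero. Its right-hand side is nonnegative, because $h(Q_M)\le\log[Q_M:M]+h(M)$ and $h(M)=0$.

The new point is therefore feasible, and its objective value is smaller by $O(\delta/n)$. It follows that $R\ge\mathsf R^*-O(\delta/n)$. Letting $n\to\infty$ gives the lower bound. ∎
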